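\documentclass{article}
\usepackage[vmargin=20mm,hmargin=35mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\A}{\bm{A}}
\newcommand{\B}{\bm{B}}
\newcommand{\I}{\bm{I}}
\newcommand{\mK}{\bm{K}}
\newcommand{\mL}{\bm{L}}
\newcommand{\mM}{\bm{M}}
\newcommand{\vg}{\bm{g}}
\newcommand{\vn}{\bm{n}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vw}{\bm{w}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{The $\ell_2$-Estimate for Laplacian Smoothing\\ from the Volume of an Ellipsoid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the high probability $\ell_2$-estimate of Osher, Wang, Yin, Luo, Barekat, Pham and Lin for the Laplacian smoothing operator. The vectors of the unit ball that smoothing fails to shrink by a given factor lie in an explicit ellipsoid, so their probability is at most the product of its semi-axes. The inequality $1+x\le e^x$ bounds this product. No Gaussian vectors, moment generating functions or concentration theorems are used. The resulting bound is stronger than the original one and holds in every dimension. We also give short proofs of the variance reduction theorem of the same paper and of the closed form of the constant in the estimate.
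\end{abstract}

\section{Introduction}
Laplacian smoothing (LS) gradient descent was introduced by Osher et al.~\cite{LSGD}. It multiplies each (stochastic) gradient by the inverse of a fixed circulant matrix, and it has since been used for private learning \cite{DPLSSGD} and for sampling \cite{LSMCMC}. The argument in \cite{LSGD} for taking larger steps with this method rests on Theorem~1 of that paper, the $\ell_2$-estimate: in high dimension, the square root of the LS operator shrinks most vectors by a definite factor. The proof given there consists of six lemmas, the first of which is the Gaussian concentration inequality, quoted without proof.
\medskip

The statement, however, only concerns the volume of a set defined by two quadratic inequalities. This suggests a question: {\bf Can the $\ell_2$-estimate be read off from the shape of this set, without any probabilistic tools?}
\medskip

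It can. A linear combination of the two inequalities defines an ellipsoid, and this ellipsoid is already small enough.

\subsection{Our contribution}
Let $\B$ be the cyclic shift on $\R^m$, and let $\mL=\B+\B^\top-2\I$ be the periodic discrete Laplacian. For $\sigma>0$, set
\begin{equation}\label{eq:def}
\A_\sigma:=\I-\sigma\mL,\qquad \mM_\sigma:=\A_\sigma^{-1/2},\qquad \beta:=\frac1m\trace\A_\sigma^{-1}.
\end{equation}
For $\vv$ uniform in the unit ball and any $\alpha>\sqrt\beta$, we prove
$$
\PP\left(\|\mM_\sigma\vv\|\ge\alpha\|\vv\|\right)\le\exp\left(-\frac m2\big(\alpha-\sqrt\beta\big)^2\right).
$$
The argument has the following features.
\begin{itemize}
\item It takes three displayed lines. It uses only the diagonalization of a symmetric matrix, the volume of an ellipsoid, and $1+x\le e^x$.
\item It implies \cite[Theorem~1]{LSGD}, and improves its exponent, its prefactor and its range of $\alpha$.
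\item It applies to any contraction, and the same three lines bound the lower tail.
\end{itemize}
Separately, we prove the other two results that \cite{LSGD} defers to its appendix. The variance reduction theorem needs no majorization, and the formula for $\beta$ needs no residue calculus.

\subsection{Related work}
Three kinds of arguments are relevant here: concentration of Lipschitz functions, exponential moments, and comparison of volumes. We take them in this order.
\medskip

The proof in \cite{LSGD} is of the first kind. It replaces $\vv$ by a Gaussian vector and controls $\|\mM_\sigma\vv\|$ and $\|\vv\|$ separately. One can also work on the sphere. Aubrun, Jenkinson and Szarek \cite[Theorem~3]{AJS} show that a $1$-Lipschitz function on the unit sphere of $\R^m$, $m\ge2$, exceeds its mean by $u$ with probability at most $e^{-mu^2/2}$. Together with Jensen's inequality, this gives the bound displayed above, so we do not claim that bound as new. Their theorem rests on the spherical isoperimetric inequality.
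\medskip

The second kind gives the simplest earlier route that we know. Dasgupta and Gupta \cite{DG} treat orthogonal projections by passing to a Gaussian vector, applying Markov's inequality to an exponential, and minimizing the resulting product; they too finish with $1+x\le e^x$. Yserentant \cite[Section~4]{Yserentant} writes such probabilities as volume ratios and bounds them, for general matrices, by Gaussian integrals. The analogous bound for Dirichlet weighted sums is recalled in \cite[Eq.~(2)]{Perrault}, and products of this type are familiar from weighted $\chi^2$ tails \cite{LM}. These works are the closest to ours. The volume of our ellipsoid equals their product, as we explain in section~\ref{sec:chernoff}.
\medskip

The third kind is the source of our approach. Ball \cite[Lecture~2]{Ball} and Tkocz \cite{Tkocz} bound the measure of a spherical cap by enclosing the cone over it in a small ball. We use an ellipsoid instead. Obtaining an enclosing ellipsoid by adding quadratic constraints is a standard device, the easy direction of the S-procedure \cite{BEFB}. Our contribution is to combine these two ideas, with an ellipsoid chosen so that the trace bound follows at once. We are not aware of an earlier proof of the estimate along these lines.

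\subsection{Notations}
Matrices and vectors are set in bold. The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector and the operator norm of a matrix. The unit ball is $\{\vv\in\R^m:\|\vv\|\le1\}$. The condition number of a positive definite matrix $\Sigma$ is the ratio $\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)$ of its extreme eigenvalues.

\subsection{Organization}
Section~\ref{sec:ls} recalls the algorithm and the spectrum of $\A_\sigma$. Section~\ref{sec:step} contains the ellipsoid argument and the $\ell_2$-estimate. Section~\ref{sec:var} treats variance reduction. Section~\ref{sec:disc} gives the lower tail and compares our proof with the earlier ones. The remaining short computations are in section~\ref{sec:app}. Theorems~\ref{thm:l2} and~\ref{thm:var} and Lemma~\ref{lem:beta} carry the same numbers as in \cite{LSGD}.

\section{Laplacian Smoothing Gradient Descent}\label{sec:ls}
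For an objective $F$ on $\R^m$ and step sizes $\eta_k$, the method of \cite{LSGD} is the iteration
$$
\vw^{k+1}=\vw^k-\eta_k\A_\sigma^{-1}\nabla F(\vw^k).
$$
All we need to know about $\A_\sigma$ is its spectrum. The shift $\B$ has as eigenvalues the roots of unity $z_j=e^{2\pi\mathrm{i}j/m}$, $j=1,\dots,m$, and $\B^\top=\B^{-1}$. Hence the symmetric matrix $\A_\sigma$ has the eigenvalues
\begin{equation}\label{eq:spec}
1+2\sigma-\sigma z_j-\sigma\overline{z_j}=1+4\sigma\sin^2(\pi j/m)\in[1,1+4\sigma].
\end{equation}
In the same way, the smoothing matrix of order $n$, $\A_{\sigma,n}:=\I+\sigma(-\mL)^n$, has the eigenvalues $1+4^n\sigma\sin^{2n}(\pi j/m)\ge1$.

\section{The Choice of Step Size}\label{sec:step}
In the variable $\vv=\mM_\sigma^{-1}\vw$, the iteration above is ordinary gradient descent for $F(\mM_\sigma\vv)$. For this reason Osher et al.\ measure the gain in step size by the ratio $\|\mM_\sigma\vv\|/\|\vv\|$, and they model the displacement $\vv$ as uniform in a ball. The results below concern this model.

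\subsection{$\ell_2$ estimates of $\mM_\sigma\vv$}

\begin{proposition}\label{prop:main}
Let $\mM$ be a nonzero real $m\times m$ matrix with $\|\mM\|\le1$, let $\beta=\frac1m\trace(\mM^\top\mM)$, and let $\vv$ be uniform in the unit ball of $\R^m$. For every $\alpha>\sqrt\beta$,
$$
\PP\left(\|\mM\vv\|\ge\alpha\|\vv\|\right)\le\exp\left(-\frac m2\big(\alpha-\sqrt\beta\big)^2\right).
$$
\end{proposition}

\begin{proof}
If $\alpha>1$ the event forces $\vv=\bm0$, so assume $\alpha\le1$. In an orthonormal eigenbasis of $\mM^\top\mM$ we have $\|\mM\vv\|^2=\sum_i\lambda_iv_i^2$, where $0\le\lambda_i\le1$ and $\sum_i\lambda_i=m\beta$. Put $t=1-\sqrt\beta/\alpha\in(0,1)$. Every $\vv$ in the unit ball with $\|\mM\vv\|\ge\alpha\|\vv\|$ satisfies
\begin{equation}\label{eq:ellipsoid}
\sum_{i=1}^m(1-t\lambda_i)v_i^2=\|\vv\|^2-t\|\mM\vv\|^2\le(1-t\alpha^2)\|\vv\|^2\le1-t\alpha^2 .
\end{equation}
So the event lies in an ellipsoid, whose semi-axes $r_i$ satisfy, by $1+x\le e^x$ and $\lambda_i\le1$,
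\begin{equation}\label{eq:axes}
r_i^2=\frac{1-t\alpha^2}{1-t\lambda_i}=(1-t\alpha^2)\left(1+\frac{t\lambda_i}{1-t\lambda_i}\right)\le\exp\left(-t\alpha^2+\frac{t\lambda_i}{1-t}\right).
\end{equation}
The volume of this ellipsoid is $r_1\cdots r_m$ times that of the unit ball. Since $\beta/(1-t)=\alpha\sqrt\beta$ and $t\alpha=\alpha-\sqrt\beta$, the probability is at most
\begin{equation}\label{eq:volume}
r_1\cdots r_m\le\exp\left(-\frac{mt}2\Big(\alpha^2-\frac{\beta}{1-t}\Big)\right)=\exp\left(-\frac m2\big(\alpha-\sqrt\beta\big)^2\right),
\end{equation}
as claimed.
\end{proof}

Taking $\mM=\mM_\sigma$ gives the main theorem. The inequality between the outer terms of Eq.~(\ref{eq:l2}) is the statement of \cite[Theorem~1]{LSGD}.

\begin{theorem}[$\ell_2$-estimate]\label{thm:l2}
Suppose that $\sigma>0$, $m>\pi^2$, and $\vv$ is uniform in the unit ball of $\R^m$. With $z_1,\dots,z_m$ the $m$-th roots of unity, set
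$$
\beta=\frac1m\sum_{j=1}^m\frac1{1+2\sigma-\sigma z_j-\sigma\overline{z_j}} .
$$
Whenever $\alpha>\sqrt\beta/(1-\pi/\sqrt m)$, we have
\begin{equation}\label{eq:l2}
\PP\left(\|\mM_\sigma\vv\|\ge\alpha\|\vv\|\right)\le e^{-\frac m2(\alpha-\sqrt\beta)^2}
\le2\exp\left(-\frac2{\pi^2}m\left(\frac{\alpha-\alpha\frac{\pi}{\sqrt m}-\sqrt\beta}{\alpha+1}\right)^2\right).
\end{equation}
The first inequality holds for every $m$ and every $\alpha>\sqrt\beta$.
\end{theorem}

Only the comparison of the two exponents is left to check, and we do so in the appendix. The gap between the two bounds can be large. For $\sigma=1$, $m=1000$ and $\alpha=0.8$, the middle term of Eq.~(\ref{eq:l2}) is below $2\cdot10^{-4}$, while the last term exceeds $1$.

\begin{remark}
The condition $m>\pi^2$ is implicit in \cite{LSGD}, whose proof chooses $0<\epsilon<1-\pi/\sqrt m$. The original bound is false without it. For $m=9$, $\sigma=0.01$ and $\alpha=0.1$, the probability is $1$ by Eq.~(\ref{eq:spec}), and the last term of Eq.~(\ref{eq:l2}) is below $1/2$.
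\end{remark}

The constant $\beta$ has a closed form, also due to \cite{LSGD}. Theorem~\ref{thm:l2} does not depend on it.

\begin{lemma}\label{lem:beta}
Let $\omega=\frac{2\sigma+1-\sqrt{4\sigma+1}}{2\sigma}$. Then $0<\omega<1$, and the constant of Theorem~\ref{thm:l2} is
$$
\beta=\frac{1+\omega^m}{(1-\omega^m)\sqrt{4\sigma+1}},
$$
which tends to $1/\sqrt{4\sigma+1}$ as $m\to\infty$.
\end{lemma}

The appendix derives this by summing geometric series.

\section{Variance Reduction}\label{sec:var}
If a stochastic gradient equals $\nabla F+\vn$, then smoothing of order $n$ turns the noise $\vn$ into $\A_{\sigma,n}^{-1}\vn$. The second theorem of \cite{LSGD} compares the total variances of these two vectors.

\begin{theorem}\label{thm:var}
Let $\vn$ be a random vector in $\R^m$ whose covariance $\Sigma$ is positive definite with condition number $\kappa$. Then
$$
\frac{\sum_{i=1}^m\Var[(\A_{\sigma,n}^{-1}\vn)_i]}{\sum_{i=1}^m\Var[(\vn)_i]}\le1-\frac1\kappa+\frac1{\kappa m}\sum_{j=1}^{m}\frac1{[1+4^n\sigma\sin^{2n}(\pi j/m)]^2}.
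$$
\end{theorem}

The statement in \cite{LSGD} takes $\vn$ Gaussian and has an extra positive term $j=0$ in the sum, so it follows from this one. Our proof, in the appendix, keeps the trace computation of \cite{LSGD} and omits its majorization lemma.

\section{Discussion and Conclusion}\label{sec:disc}
\subsection{The lower tail}
The ellipsoid argument also works for negative $t$. It then shows that $\sqrt\beta$ is the true typical value of $\|\mM\vv\|/\|\vv\|$.

\begin{proposition}\label{prop:lower}
Let $\mM$, $\beta$ and $\vv$ be as in Proposition~\ref{prop:main}. For $0<\alpha<\sqrt\beta$,
$$
\PP\left(\|\mM\vv\|\le\alpha\|\vv\|\right)\le\exp\left(-\frac m2\big(\alpha-\sqrt\beta\big)^2\right).
$$
\end{proposition}

\begin{proof}
Now $t=1-\sqrt\beta/\alpha<0$. Thus $1-t\alpha^2$, $1-t\lambda_i$ and $1-t$ are positive, and Eq.~(\ref{eq:ellipsoid}) holds on the event $\|\mM\vv\|\le\alpha\|\vv\|$. Eq.~(\ref{eq:axes}) still holds, because
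$$
\frac{t\lambda_i}{1-t}-\frac{t\lambda_i}{1-t\lambda_i}=\frac{t^2\lambda_i(1-\lambda_i)}{(1-t)(1-t\lambda_i)}\ge0 .
$$
Eq.~(\ref{eq:volume}) follows as before.
\end{proof}

\subsection{Connection to the earlier proofs}\label{sec:chernoff}
The proof in \cite{LSGD} passes to a standard Gaussian vector $\vg$. It then needs the Gaussian concentration inequality, an upper bound on $\E\|\mM_\sigma\vg\|$, a lower bound on $\E\|\vg\|$, and a union bound. The terms $\pi/\sqrt m$ and $\alpha+1$ and the prefactor $2$ in Eq.~(\ref{eq:l2}) all come from treating the two norms separately. They disappear here because Eq.~(\ref{eq:ellipsoid}) handles both norms at once.
\medskip

The method of \cite{DG,Yserentant}, adapted to our setting, would run as follows. For $s>0$ with $2s(\lambda_i-\alpha^2)<1$ for all $i$,
\begin{align*}
\PP\left(\|\mM\vv\|\ge\alpha\|\vv\|\right)&=\PP\Big(\sum_i(\lambda_i-\alpha^2)g_i^2\ge0\Big)\le\E\, e^{s\sum_i(\lambda_i-\alpha^2)g_i^2}\\
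&=\prod_i\E\, e^{s(\lambda_i-\alpha^2)g_i^2}=\prod_i\big(1-2s(\lambda_i-\alpha^2)\big)^{-1/2}.
\end{align*}
The four steps use the uniformity of the direction of $\vg$, Markov's inequality, independence, and a Gaussian integral. For $2s=t/(1-t\alpha^2)$ the last product is exactly $r_1\cdots r_m$. So the single inclusion in Eq.~(\ref{eq:ellipsoid}) replaces all four steps, with no loss.
\medskip

The product must then be estimated. For projections it can be minimized in closed form, but for a general spectrum it cannot, and \cite{Yserentant} bounds the minimum through the extreme singular values. The ellipsoid presents each factor as a quotient with $\alpha$ only in the numerator and $\lambda_i$ only in the denominator. Bounding the two separately gives an exponent linear in $\lambda_i$, and the trace appears on multiplying.

\subsection{Conclusion}
The $\ell_2$-estimate for Laplacian smoothing follows, in a stronger form, from the volume of one ellipsoid. The only facts used about the smoothing operator $\A_\sigma^{-1}$ are that it is symmetric, that its eigenvalues lie in $[0,1]$, and that their mean is $\beta$. Propositions~\ref{prop:main} and~\ref{prop:lower} therefore cover smoothing of every order, with $\mM=\A_{\sigma,n}^{-1/2}$. Whether the displacements along an actual optimization path behave like uniform vectors is a separate question, which we have not addressed.

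\section{Appendix}\label{sec:app}
\subsection{Proof of Theorem~\ref{thm:l2}}
\begin{proof}
By Eq.~(\ref{eq:spec}), the eigenvalues of $\mM_\sigma^\top\mM_\sigma=\A_\sigma^{-1}$ lie in $(0,1]$ and have mean $\beta$. Proposition~\ref{prop:main} gives the first inequality for all $\alpha>\sqrt\beta$. If $m>\pi^2$ and $\alpha>\sqrt\beta/(1-\pi/\sqrt m)$, then
$$
0<\frac{\alpha-\alpha\frac\pi{\sqrt m}-\sqrt\beta}{\alpha+1}\le\alpha-\sqrt\beta .
$$
Since $2/\pi^2<1/2$, the second inequality follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:var}}
\begin{proof}
Let $\mK=\A_{\sigma,n}^{-1}$. The ratio to be bounded is $\trace(\mK\Sigma\mK)/\trace\Sigma$. Work in an orthonormal eigenbasis of $\mK$, with eigenvalues $\mu_j=[1+4^n\sigma\sin^{2n}(\pi j/m)]^{-1}\in(0,1]$. Each diagonal entry of $\Sigma$ in this basis satisfies $\Sigma_{jj}\ge\lambda_{\min}(\Sigma)\ge\trace\Sigma/(\kappa m)$. Hence
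$$
1-\frac{\trace(\mK\Sigma\mK)}{\trace\Sigma}=\sum_{j=1}^m(1-\mu_j^2)\frac{\Sigma_{jj}}{\trace\Sigma}\ge\frac1\kappa-\frac1{\kappa m}\sum_{j=1}^m\mu_j^2,
$$
which is the claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:beta}}
\begin{proof}
The roots of $\sigma x^2-(1+2\sigma)x+\sigma$ are positive and distinct with product $1$, and $\omega$ is the smaller one. So $0<\omega<1$, $\sigma(\omega^{-1}+\omega)=1+2\sigma$, and $\sigma(\omega^{-1}-\omega)=\sqrt{4\sigma+1}$. For $|z|=1$, summing two geometric series gives the Poisson kernel identity
$$
\sum_{k\in\mathbb Z}\omega^{|k|}z^k=\frac{1-\omega^2}{1+\omega^2-\omega z-\omega\overline z}=\frac{\sqrt{4\sigma+1}}{1+2\sigma-\sigma z-\sigma\overline z},
$$
where the last step multiplies numerator and denominator by $\sigma/\omega$. Now average over the $m$-th roots of unity. The mean of $z^k$ is $1$ if $m$ divides $k$, and $0$ otherwise. Therefore $\beta\sqrt{4\sigma+1}=\sum_{\ell\in\mathbb Z}\omega^{m|\ell|}=(1+\omega^m)/(1-\omega^m)$.
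\end{proof}

\end{document}
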